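# Bound the State, Then Count the Epochs: A Short Proof of Square-Root Regret for MRAC-LQR

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns MRAC-LQR, the adaptive linear quadratic regulator of Fisher and Annaswamy, which needs no stabilizing initial controller. Their main theorem bounds its regret by $\tilde O(\sqrt T)$ with high probability. We give a short, self-contained proof for the same algorithm, with the explicit rate $O(\sqrt T\ln^4T)$ at all horizons simultaneously. Apart from two standard concentration inequalities, the argument is deterministic. A scalar potential bounds the state, a Fourier sum bounds the length of each epoch, and completing the square gives the regret. We state explicitly a rank condition on the exploratory signal that the original proof takes for granted, and show that some such condition is needed. Under nondegenerate noise and nonzero exploration, the bound holds exactly when the exploration amplitudes span the input space.

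## 1 Introduction

Adaptive control with quadratic cost goes back to the self-tuning regulator (Åström and Wittenmark, 1973). Regret of order $\sqrt T$ was obtained through optimism by Abbasi-Yadkori and Szepesvári (2011), and later through certainty equivalence started from a stabilizing controller (Mania et al., 2019; Simchowitz and Foster, 2020). For plants with matched uncertainties, Fisher and Annaswamy (2025), henceforth FA, removed the need for that controller by using model-reference adaptive control (MRAC).

The proof of their regret bound (FA, Theorem 3), the only one we know of, has three long stages:

(i) a stability analysis built on a comparator system, a lemma on slowly varying systems, and details deferred to a thesis;

(ii) a transfer of excitation from the comparator to the plant, followed by an argument by contradiction on the growth of the epochs; and

(iii) a six-term regret decomposition, which needs a burn-in time, superposition of auxiliary trajectories, and local perturbation bounds.

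This paper replaces each stage by one direct calculation on the actual closed loop. No result of FA is used.

### 1.1 Problem statement

The plant is
$$x_{t+1}=A_*x_t+B_*u_t+w_{t+1},\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,\tag{1}$$
with $x_0$ deterministic and $(A_*,B_*)$ controllable. The noise is i.i.d. with mean zero and covariance $\Sigma_w$, possibly singular. It satisfies $\mathbb E\,e^{v^\top w_t}\le e^{\sigma_w^2\|v\|^2/2}$ for all $v$. Let $\mathcal F_t=\sigma(w_1,\dots,w_t)$. Two assumptions from FA are in force throughout.

**Assumption 1** (Matched uncertainties). There are a known Schur-stable $A_m$ and a known $B_m$ of full column rank such that $A_*=A_m-B_m\Theta_{A*}$ and $B_*=B_m\Theta_{B*}$.

**Assumption 2** (Parameter set). The matrix $\Theta_*=[\Theta_{A*},\Theta_{B*}]$ lies in a known compact convex set $S_\Theta$. The block $\Theta_B$ is invertible for every $[\Theta_A,\Theta_B]\in S_\Theta$.

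Given $Q\succeq I$ and $R\succeq I$, let $P_*$ and $K_*$ be the Riccati solution and optimal gain of (1). The optimal average cost is $J_*=\mathrm{Tr}(P_*\Sigma_w)$, and
$$\mathrm{Regret}(T)=\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t-J_*\big).\tag{2}$$

### 1.2 Organization of the paper

Section 2 collects the standard tools. Section 3 describes the controller and bounds its state. Section 4 specifies MRAC-LQR, and Section 5 states the regret bound. Earlier work is credited in Section 6. The appendices contain the proofs.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $j=\sqrt{-1}$. For confidence levels $\delta,\delta'\in(0,1)$, set
$$\ell=\ell_T=\ln\frac{eT}{\delta\delta'}\ge1 .$$
Constants, including those hidden by $\lesssim$ and $O(\cdot)$, may depend on the problem data, the algorithm's inputs other than $\delta$, and the number $\kappa$ in Condition 1 below. They do not depend on time, the epoch, $\delta$, $\delta'$, or the sample path.

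## 2 Preliminaries

### 2.1 Concentration inequalities

The first tool is the self-normalized bound of Abbasi-Yadkori, Pál and Szepesvári (2011), in matrix form. Appendix A.1 recalls its proof.

**Proposition 1.** *Let $\psi_t\in\mathbb R^q$ and $\zeta_t\in\mathbb R^a$ be adapted, with $\mathbb E[e^{v^\top\zeta_{t+1}}\mid\mathcal F_t]\le e^{\sigma^2\|v\|^2/2}$ for all $v$. Fix $s\ge0$, $\lambda>0$ and $\alpha\in(0,1)$, and put*
$$H_t=\lambda I+\sum_{\tau=s}^{t-1}\psi_\tau\psi_\tau^\top,\qquad Y_t=\sum_{\tau=s}^{t-1}\zeta_{\tau+1}\psi_\tau^\top .$$
*With probability at least $1-\alpha$, for all $t\ge s$,*
$$\|Y_tH_t^{-1/2}\|_F^2\le a\sigma^2\ln\big(\det(H_t/\lambda)/\alpha^2\big).$$

The second is Bernstein's inequality, applied to each sub-exponential entry of $w_tw_t^\top-\Sigma_w$.

**Proposition 2** (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1). *There is a constant $c>0$ such that, for every set $\mathcal I$ of $L\ge1$ times and every $h\ge1$,*
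$$\mathbb P\Big(\Big\|\sum_{t\in\mathcal I}(w_tw_t^\top-\Sigma_w)\Big\|>h\sqrt L\Big)\le2n^2e^{-ch}.$$

### 2.2 The Riccati equation

Let $\Theta_B$ be invertible, and put $A=A_m-B_m\Theta_A$ and $B=B_m\Theta_B$. The gain $\Theta_B^{-1}\Theta_A$ stabilizes this pair. By standard theory (Lancaster and Rodman, 1995), the equation
$$P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA\tag{3}$$
therefore has a unique positive definite solution $P(\Theta)$. With $K=-(R+B^\top PB)^{-1}B^\top PA$, the matrix $F=A+BK$ is Schur-stable and $P=F^\top PF+Q+K^\top RK$.

Define $\Delta(\Theta)=\Theta_BK-\Theta_A$, so that $F=A_m+B_m\Delta(\Theta)$, and let $\Delta_*=\Delta(\Theta_*)$. The following fact is classical (cf. Delchamps, 1984) and is proven in Appendix A.2.

**Lemma 1.** *The maps $P(\cdot)$ and $\Delta(\cdot)$ are bounded and Lipschitz on $S_\Theta$.*

## 3 Adaptive control with time-varying reference dynamics

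Time is divided into epochs starting at $0=t_0<t_1<\cdots$, with $t_{k+1}-t_k\ge C_T(k+1)$ for a constant $C_T>0$. An epoch may last forever. Let $k_t$ be the epoch containing $t$.

The controller keeps an estimate $\hat\Theta_t=[\hat\Theta_{At},\hat\Theta_{Bt}]\in S_\Theta$. In epoch $k$ its reference dynamics are $A_{mk}=A_m+B_m\Delta_k$, where $\Delta_0=0$ and $\Delta_k=\Delta(\hat\Theta_{t_k})$ for $k\ge1$. Given a signal with $\|r_t\|\lesssim1$, it applies
$$u_t=\hat\Theta_{Bt}^{-1}\big((\hat\Theta_{At}+\Delta_{k_t})x_t+r_t\big).\tag{4}$$
In particular $\|u_t\|\lesssim1+\|x_t\|$.

Put $B_m^\dagger=(B_m^\top B_m)^{-1}B_m^\top$, $\phi_t=[-x_t^\top,u_t^\top]^\top$ and $\eta_t=B_m^\dagger w_t$. The measured quantity $y_{t+1}=B_m^\dagger(x_{t+1}-A_mx_t)$ equals $\Theta_*\phi_t+\eta_{t+1}$. The estimate is updated by
$$\hat\Theta_{t+1}=\mathrm{proj}_{Z_{t+1}}\Big(\hat\Theta_t+\frac{(y_{t+1}-\hat\Theta_t\phi_t)\phi_t^\top}{N_t}\Big),\qquad N_t=\max\{\mu_0,\|\phi_t\|^2\}.\tag{5}$$
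Here $\mu_0>0$, the sets $Z_t\subseteq S_\Theta$ are closed and convex, and the projection is in the Frobenius norm.

### 3.1 The closed loop

Let $\tilde\Theta_t=\hat\Theta_t-\Theta_*$, and call $\varepsilon_t=\tilde\Theta_t\phi_t$ the prediction error. In epoch $k$, (4) says that $\Theta_*\phi_t=\Delta_kx_t+r_t-\varepsilon_t$. We use this identity in three forms:
$$x_{t+1}=A_{mk}x_t+B_m(r_t-\varepsilon_t)+w_{t+1},\tag{6}$$
$$v_t:=\Theta_{B*}(u_t-K_*x_t)=(\Delta_k-\Delta_*)x_t+r_t-\varepsilon_t,\tag{7}$$
$$\phi_t=M_k\xi_t,\qquad \xi_t=\begin{bmatrix}x_t\\ r_t-\varepsilon_t\end{bmatrix},\qquad M_k=\begin{bmatrix}-I&0\\ \Theta_{B*}^{-1}(\Theta_{A*}+\Delta_k)&\Theta_{B*}^{-1}\end{bmatrix}.\tag{8}$$
By Lemma 1, $M_k$ and $M_k^{-1}$ are uniformly bounded.

Let $P_0$ solve $P_0=A_m^\top P_0A_m+I$, and let $P_k=P(\hat\Theta_{t_k})$ for $k\ge1$. By Section 2.2, there is a constant $p>1$ with
$$I\preceq P_k\preceq pI,\qquad A_{mk}^\top P_kA_{mk}\preceq P_k-I\preceq(1-1/p)P_k.\tag{9}$$
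Hence $\|A_{mk}^i\|^2\le p(1-1/p)^i$, and so $\|(e^{j\omega}I-A_{mk})^{-1}\|\lesssim1$ for all real $\omega$.

The stability result below is deterministic and needs no excitation. It is proven in Appendix B.

**Theorem 1.** *If $\Theta_*\in Z_t$ for all $t\ge1$, then for every $T\ge1$,*
$$\max_{0\le t\le T}\|\phi_t\|\lesssim1+\max_{1\le t\le T}\|w_t\|.$$

## 4 Adaptive LQR algorithm and discussion

Fix $\lambda,C_\Lambda>0$. Define the Gram matrix, least-squares estimate and confidence radius by
$$G_t=\lambda I+\sum_{s<t}\phi_s\phi_s^\top,\qquad \Xi_t=\Big(\lambda\hat\Theta_0+\sum_{s<t}y_{s+1}\phi_s^\top\Big)G_t^{-1},$$
$$\sqrt{\beta_t}=m\sigma_\eta\sqrt{\ln\big(\det(G_t/\lambda)/\delta^2\big)}+\sqrt\lambda\max_{\Theta\in S_\Theta}\|\hat\Theta_0-\Theta\|_F .$$
As in FA, $\sigma_\eta$ is a sub-Gaussian parameter of $\eta_t$. One may take $\|(B_m^\top B_m)^{-1}\|^{1/2}\sigma_w$; the formula following their equation (21) omits the square root.

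> **Algorithm 1** (MRAC-LQR, from FA). Starting from any $\hat\Theta_0\in S_\Theta$, run (4)–(5) with the following choices.
>
> 1. *Exploration:* $r_t=(k_t+1)^{-1/2}\sum_{i=1}^N\bar r_i\sin(\omega_it)$, with $\bar r_i\in\mathbb R^m$.
> 2. *Parameter sets:* $Z_t=\{\Theta\in S_\Theta:\|(\Theta-\Xi_t)G_t^{1/2}\|_F^2\le\beta_t\}$.
> 3. *Epochs:* $t_{k+1}$ is the first $t$ with $t-t_k\ge C_T(k+1)$ and $G_t-G_{t_k}\succeq C_\Lambda I$.

If $Z_t$ is empty, use $S_\Theta$ instead; this never happens on the event considered below. The exploratory signal is nonzero. After reducing frequencies and merging terms, we may take the $\omega_i$ distinct in $(0,\pi)$ and the $\bar r_i$ nonzero.

The exploration has to reach every direction of the regressor. Under the reference dynamics, the steady-state response of the state and input at frequency $\omega_i$ is
$$g_{ki}=\begin{bmatrix}(e^{j\omega_i}I-A_{mk})^{-1}B_m\bar r_i\\ \bar r_i\end{bmatrix}.$$

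**Condition 1.** There is $\kappa>0$ such that, in every epoch $k$ reached by the algorithm, $\max_i|z^\top g_{ki}|\ge\kappa$ for all unit vectors $z\in\mathbb R^{n+m}$.

**Remark 1.** Condition 1 is already part of FA's proof, although their statement asks only for $N\ge(n+m)/2$. Their Appendix C.2 takes for granted that $n+m$ of the vectors $M_kg_{ki}$ and their conjugates form a matrix whose inverse is bounded uniformly in $k$. This implies Condition 1, because $M_k^{\pm1}$ are real and bounded.

**Remark 2.** For $m>1$, counting frequencies is not enough. Take $n=m=N=2$, $A_*=A_m=0$, $B_*=B_m=I$, $\hat\Theta_0=\Theta_*$, $w_t\equiv0$ and $\bar r_1=\bar r_2=[1,0]^\top$. Then $u_t=r_t$ has zero second coordinate, epoch 0 never ends, and the regret is linear. Proposition 3(iii) shows that noise does not repair this failure.

## 5 Analysis of Algorithm 1

All of the probability is contained in the first lemma, proven in Appendix C.1. It does not use Condition 1.

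**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-\delta-\delta'$ on which the following hold for every $T\ge1$:*

*(a) $\|\phi_t\|^2\lesssim\ell$ for $t\le T$;*

*(b) $\|\Delta_k-\Delta_*\|^2\lesssim\ell/(k+1)$ whenever $t_k\le T$;*

*(c) $\sum_{t<T}\|\varepsilon_t\|^2\lesssim\ell^2$;*

*(d) for every interval $\mathcal I\subseteq\{1,\dots,T\}$ of $L$ integers and every $i$, the sums*
$$\sum_{t\in\mathcal I}(w_tw_t^\top-\Sigma_w),\qquad\sum_{t\in\mathcal I}w_t(x_t-w_t)^\top,\qquad\sum_{t\in\mathcal I}e^{-j\omega_it}w_t$$
*are all $O(\sqrt L\,\ell)$.*

Part (c) is the main reason the proof is short. FA bound this sum by $\tilde O(\sqrt T)$, and must then treat the epochs together. A polylogarithmic bound lets us treat each epoch separately. Let $L_k$ be the number of times $t<T$ in epoch $k$. Appendix C.2 proves the following.

**Lemma 3.** *On $\mathcal E$, Condition 1 implies $L_k\lesssim(k+1)\ell^2$ for all $k$ and $T$.*

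The main result, proven in Appendix C.3, is Theorem 3 of FA with an explicit logarithmic factor.

**Theorem 2.** *Apply Algorithm 1 to the plant (1), and let Condition 1 hold. For any $\delta'\in(0,1)$, with probability at least $1-\delta-\delta'$,*
$$\mathrm{Regret}(T)\lesssim\sqrt T\,\ln^4\frac{eT}{\delta\delta'}\qquad\text{for all }T\ge1.$$

The idea is as follows. Over $L$ steps of epoch $k$, the exploration contributes order $L/\sqrt{k+1}$ to a Fourier sum of the regressor, and everything else contributes $O(\sqrt L\,\ell)$. The epoch therefore ends within $O((k+1)\ell^2)$ steps. Up to noise terms, each of these steps costs $O(\|v_t\|^2)$, so by (7) and Lemma 2 the whole epoch costs $O(\ell^4)$. There are only $O(\sqrt T)$ epochs.

The last result describes when the excitation is sufficient. It is proven in Appendix D and is not needed for Theorem 2.

**Proposition 3.**

*(i) If $m=1$ and $N\ge(n+1)/2$, then Condition 1 holds.*

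*(ii) If $\Sigma_w\succ0$ and the $\bar r_i$ span $\mathbb R^m$, then Theorem 2 holds without Condition 1.*

*(iii) If the $\bar r_i$ do not span $\mathbb R^m$, there are constants $c,C>0$ such that, on $\mathcal E$, $\mathrm{Regret}(T)\ge cT/\ell^2-C(\sqrt T\,\ell+\ell^4)$ for all $T$.*

## 6 Related work

The algorithm, the regret theorem, and the plan of showing that epoch $k$ has length $\tilde O(k+1)$ are due to FA. The individual tools used here are known. Our contribution is the shorter route through them, together with Proposition 3(ii)–(iii).

#### Stability of direct adaptive control

Miller (2017) obtained a bounded noise gain for a projected gradient law by separating times of high and low signal-to-noise ratio and applying a lemma of Kreisselmeier (1986). Fisher (2023) and FA follow that method. Appendix B keeps the separation but replaces the lemma by a scalar potential. This potential is the exponential of a logarithmic Lyapunov function, of the kind used for noise-free systems by Johansson (1989) and Akhtar and Bernstein (2005). Charging a fixed factor per switch is the dwell-time argument of Hespanha and Morse (1999).

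#### Excitation and regret

The confidence sets are those of Abbasi-Yadkori and Szepesvári (2011). The determinant argument behind Lemma 2(c) appears there too, and goes back to Lai and Wei (1982).

Deducing excitation from spectral lines, including the root count in Proposition 3(i), is due to Boyd and Sastry (1983) and Bai and Sastry (1985). Sarker et al. (2023) gave a finite-time version, which FA apply to a comparator system. We apply the underlying Fourier sum directly to (6).

Completing the square is classical. Faradonbeh et al. (2020) characterized regret by squared deviations from the optimal feedback, and Lu and Mo (2025) use a similar identity.

## 7 Future work

We have not optimized the power of the logarithm or tracked the dependence on dimension. For singular $\Sigma_w$ and $m>1$, Condition 1 is sufficient, but we do not characterize all exploratory signals that achieve the bound.

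## 8 Conclusions

The regret bound for MRAC-LQR follows from a pathwise state bound, a polylogarithmic bound on the total prediction error, and a Fourier sum over each epoch. These give a polylogarithmic cost per epoch from time zero, with no comparator system or burn-in period.

## Appendix A

This appendix supports Section 2.

### A.1 Proof of Proposition 1

The case $\sigma=0$ is trivial, so rescale to $\sigma=1$. For fixed $U\in\mathbb R^{a\times q}$, the process
$$\exp\Big(\mathrm{Tr}(U^\top Y_t)-\tfrac12\sum_{\tau=s}^{t-1}\|U\psi_\tau\|^2\Big)$$
is a supermartingale starting at 1. Averaging over $U$ with independent $\mathcal N(0,1/\lambda)$ entries gives the supermartingale
$$\det(H_t/\lambda)^{-a/2}\exp\big(\tfrac12\|Y_tH_t^{-1/2}\|_F^2\big).$$
By Ville's maximal inequality, it stays below $1/\alpha$ with probability at least $1-\alpha$. Take logarithms and use $a\ge1$. ∎

### A.2 Proof of Lemma 1

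Move all terms of (3) to the left. At $P(\Theta)$, the derivative with respect to $P$ is $X\mapsto X-F^\top XF$, which is invertible because $F$ is Schur-stable. The implicit function theorem gives a local $C^1$ family of positive definite solutions, which equals $P(\cdot)$ by uniqueness. Thus $P$ and $\Delta$ are $C^1$ on the open set $\{\det\Theta_B\ne0\}$. They are therefore bounded and Lipschitz on its compact convex subset $S_\Theta$. ∎

## Appendix B

This appendix proves Theorem 1. Put
$$W=1+\max_{1\le t\le T}\|w_t\|,\qquad V_t=\|\tilde\Theta_t\|_F^2\lesssim1,\qquad X_t=x_t^\top P_{k_t}x_t .$$
The projection in (5) does not increase the distance to $\Theta_*$, and $\|\phi_t\|^2\le N_t$. Hence
$$V_{t+1}-V_t\le\frac{2\varepsilon_t^\top(\eta_{t+1}-\varepsilon_t)+\|\eta_{t+1}-\varepsilon_t\|^2}{N_t}=\frac{\|\eta_{t+1}\|^2-\|\varepsilon_t\|^2}{N_t}.\tag{10}$$

Let $\gamma=1/(4p)$. For $t<T$, equations (6) and (9) and Young's inequality give
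$$x_{t+1}^\top P_{k_t}x_{t+1}\le(1-2\gamma)X_t+O(\|\varepsilon_t\|^2+W^2).$$
If $X_t\ge1$, then $X_t\lesssim N_t\lesssim X_t$. Dividing by $X_t$ and using (10), we obtain constants $c_1,c_2>0$ with
$$\frac{x_{t+1}^\top P_{k_t}x_{t+1}}{X_t}\le1-2\gamma+c_1(V_t-V_{t+1})+c_2\frac{W^2}{X_t}.$$

Let $\Gamma=\max\{1,X_0,c_2/\gamma\}$, and call $t$ *large* if $X_t>\Gamma W^2$. At a large time, the right side is at most $\exp(-\gamma+c_1(V_t-V_{t+1}))$. A change of epoch multiplies the quadratic form by at most $p$. Therefore the potential
$$U_t=X_t\,e^{c_1V_t}\,p^{-k_t}$$
satisfies $U_{t+1}\le e^{-\gamma}U_t$ at every large time $t<T$.

Now let $t\le T$ be large, and let $s$ be the first time such that $s,\dots,t$ are all large. Time 0 is not large, so $s\ge1$ and $X_{s-1}\le\Gamma W^2$. One step of (1) gives $X_s\lesssim W^2$.

Put $q=k_t-k_s$. The epochs strictly between $k_s$ and $k_t$ lie inside $[s,t]$, so $t-s\ge C_Tq(q-1)/2$. Consequently
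$$X_t\le X_s\,e^{c_1V_s}\,p^q\,e^{-\gamma C_Tq(q-1)/2}\lesssim W^2,$$
uniformly in $q\ge0$. The same bound holds by definition at times that are not large. Finally, $\|\phi_t\|^2\lesssim1+X_t$. ∎

## Appendix C

This appendix proves the regret bound.

### C.1 Proof of Lemma 2

Let $\mathcal E$ be the intersection of three events.

1. Apply Proposition 1 to $(\psi,\zeta)=(\phi,\eta)$ with $s=0$ and $\alpha=\delta$. Since
$$(\Xi_t-\Theta_*)G_t=\sum_{s<t}\eta_{s+1}\phi_s^\top+\lambda(\hat\Theta_0-\Theta_*)$$
and $G_t\succeq\lambda I$, its conclusion gives $\Theta_*\in Z_t$ for all $t$.

2. For each $b\ge1$, apply Proposition 2 with $h=C\ell_b$ to the $b$ intervals with right endpoint $b$. For a large enough constant $C$, each bound fails with probability at most $\delta'/(4b^3)$.

3. For each $s\ge0$, apply Proposition 1 with $\zeta=w$, $\lambda=1$ and $\alpha=\delta'/(4(s+1)^2)$. Here $\psi_t$ stacks $A_*x_t+B_*u_t$ with the numbers $\cos(\omega_i(t+1))$ and $\sin(\omega_i(t+1))$, $i\le N$.

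The total failure probability is at most $\delta+2\sum_{b\ge1}\delta'/(4b^2)\le\delta+\delta'$.

*(a)* The second event, for intervals of length one, gives $\|w_t\|^2\lesssim\ell$ for $t\le T$. Apply Theorem 1.

*(b)* By (a), $\ln\det(G_T/\lambda)\lesssim\ln(1+T\ell)\lesssim\ell$, so $\beta_T\lesssim\ell$. Both $\hat\Theta_t$ and $\Theta_*$ lie in $Z_t$, including at $t=0$. Thus
$$\|\tilde\Theta_tG_t^{1/2}\|_F^2\le4\beta_t\lesssim\ell\qquad(t\le T).\tag{11}$$
The epoch rule gives $G_{t_k}\succeq(\lambda+kC_\Lambda)I$, so $\|\tilde\Theta_{t_k}\|_F^2\lesssim\ell/(k+1)$. Lemma 1 gives (b) for $k\ge1$, and the case $k=0$ is trivial.

*(c)* Let $a_t=\phi_t^\top G_t^{-1}\phi_t$, so that $1+a_t=\det G_{t+1}/\det G_t$. We have $\|\varepsilon_t\|^2\lesssim\ell a_t$ by (11). We also have $\|\varepsilon_t\|^2\lesssim\ell$ by (a) and compactness of $S_\Theta$. Since $\min\{1,a\}\le2\ln(1+a)$ for $a\ge0$,
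$$\sum_{t<T}\|\varepsilon_t\|^2\lesssim\ell\sum_{t<T}\ln(1+a_t)=\ell\ln\det(G_T/\lambda)\lesssim\ell^2 .$$

*(d)* The second event bounds the first sum. For $\mathcal I=\{s+1,\dots,s+L\}$, the other two sums are formed from columns of $Y=Y_{s+L}$ in the third event. By (a), $H=H_{s+L}$ has norm $O(L\ell)$, so $\ln(\det H/\alpha^2)\lesssim\ell$. Hence $\|Y\|_F^2\le\|H\|\,\|YH^{-1/2}\|_F^2\lesssim L\ell^2$. ∎

### C.2 Proof of Lemma 3

We may assume $L:=L_k-2\ge1$. Put $\mathcal I=\{t_k+1,\dots,t_k+L\}$, and write $\mathcal D_if=\sum_{t\in\mathcal I}e^{-j\omega_it}f_t$ for any sequence $f$.

Expand the sines in $r_t$ into exponentials. The frequencies are distinct in $(0,\pi)$, so every geometric sum in $\mathcal D_ir$ is bounded except the one with ratio 1. Also $\|\mathcal D_i\varepsilon\|\lesssim\sqrt L\,\ell$ by Cauchy–Schwarz and Lemma 2(c). Thus
$$\mathcal D_i(r-\varepsilon)=\frac{L}{2j\sqrt{k+1}}\,\bar r_i+O(\sqrt L\,\ell).\tag{12}$$

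Multiply (6) by $e^{-j\omega_it}$ and sum over $\mathcal I$. The left side is $e^{j\omega_i}\mathcal D_ix$ plus two boundary terms. Bounding these by Lemma 2(a) and the noise by Lemma 2(d), we get
$$(e^{j\omega_i}I-A_{mk})\,\mathcal D_ix=B_m\mathcal D_i(r-\varepsilon)+O(\sqrt L\,\ell).\tag{13}$$
The resolvent is bounded, so (12) and (13) give
$$\mathcal D_i\xi=\frac{L}{2j\sqrt{k+1}}\,g_{ki}+O(\sqrt L\,\ell).\tag{14}$$

If $L<C_T(k+1)$, there is nothing to prove. Otherwise, time $t_k+L+1$ passes the length test of the epoch rule. It still belongs to epoch $k$, so it fails the test on the Gram matrix. By (8), there is then a real unit vector $z$ with
$$\sum_{t\in\mathcal I}(z^\top\xi_t)^2\lesssim1.\tag{15}$$
Cauchy–Schwarz gives $|z^\top\mathcal D_i\xi|\lesssim\sqrt L$, and (14) yields
$$\max_i|z^\top g_{ki}|\lesssim\ell\sqrt{(k+1)/L}.\tag{16}$$
By Condition 1 the left side is at least $\kappa$. Hence $L\lesssim(k+1)\ell^2$. ∎

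### C.3 Proof of Theorem 2

Work on $\mathcal E$, and put $\bar R=R+B_*^\top P_*B_*$. Completing the square with (3) gives, for all $x$ and $u$,
$$x^\top Qx+u^\top Ru=(u-K_*x)^\top\bar R(u-K_*x)+x^\top P_*x-(A_*x+B_*u)^\top P_*(A_*x+B_*u).$$
Substitute $A_*x_t+B_*u_t=x_{t+1}-w_{t+1}$ and sum over $t<T$:
$$\begin{aligned}\mathrm{Regret}(T)={}&\sum_{t<T}\|\bar R^{1/2}\Theta_{B*}^{-1}v_t\|^2+x_0^\top P_*x_0-x_T^\top P_*x_T\\&+\sum_{t=1}^T\mathrm{Tr}\Big[P_*\big(2w_t(x_t-w_t)^\top+w_tw_t^\top-\Sigma_w\big)\Big].\end{aligned}$$
By Lemma 2(a) and (d),
$$\mathrm{Regret}(T)=\sum_{t<T}\|\bar R^{1/2}\Theta_{B*}^{-1}v_t\|^2+O(\sqrt T\,\ell).\tag{17}$$

Equation (7) and Lemma 2(a)–(b) give $\|v_t\|^2\lesssim\ell^2/(k_t+1)+\|\varepsilon_t\|^2$. By Lemma 2(c) and Lemma 3,
$$\sum_{t<T}\|v_t\|^2\lesssim\ell^2\sum_{k=0}^{k_{T-1}}\frac{L_k}{k+1}+\ell^2\lesssim(k_{T-1}+1)\,\ell^4 .$$
Finally, $t_k\ge C_Tk(k+1)/2$ implies $k_{T-1}+1\lesssim\sqrt T$. ∎

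## Appendix D

This appendix proves Proposition 3. Split $z\in\mathbb R^{n+m}$ into $z_x\in\mathbb R^n$ and $z_r\in\mathbb R^m$.

### D.1 A single input

Every reference matrix lies in the compact set $\{A_m\}\cup\{A_m+B_m\Delta(\Theta):\Theta\in S_\Theta\}$. Each $F$ in this set is Schur-stable. The pair $(F,B_m)$ is controllable, since it comes from $(A_*,B_*)$ by feedback and an invertible change of input.

The function $f(s)=z_r+z_x^\top(sI-F)^{-1}B_m$ is a real polynomial of degree at most $n$ divided by $\det(sI-F)$. If $f$ vanishes at every $e^{j\omega_i}$, it also vanishes at their conjugates. It then has $2N>n$ zeros, so $f\equiv0$. Expanding at infinity gives $z_r=0$ and $z_x^\top F^iB_m=0$ for all $i\ge0$, hence $z=0$.

Thus $\max_i|f(e^{j\omega_i})\bar r_i|$ is positive for every such $F$ and every unit $z$. Continuity and compactness give a uniform lower bound $\kappa$. ∎

### D.2 Nondegenerate noise

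Condition 1 was used only after (16), so we resume there. We may assume $L\ge\ell^2$, in which case Lemma 2(d) gives $\sum_{t\in\mathcal I}\|w_t\|^2\lesssim L$. Lemma 2(c)–(d) and Cauchy–Schwarz now give
$$\sum_{t\in\mathcal I}w_tx_t^\top=L\Sigma_w+O(\sqrt L\,\ell),\qquad\sum_{t\in\mathcal I}w_t(r_t-\varepsilon_t)^\top=O(\sqrt L\,\ell).$$
On the other hand, $\sum_{t\in\mathcal I}w_t\,\xi_t^\top z=O(\sqrt L)$ by (15). Since $\Sigma_w\succ0$, it follows that $\|z_x\|\lesssim\ell/\sqrt L$.

Then (16) gives $\max_i|z_r^\top\bar r_i|\lesssim\ell\sqrt{(k+1)/L}$. The $\bar r_i$ span $\mathbb R^m$, so $\|z_r\|$ obeys the same bound. As $\|z\|=1$, we again obtain $L\lesssim(k+1)\ell^2$, and Appendix C.3 applies unchanged. ∎

### D.3 Amplitudes that do not span

Take $z_x=0$ and a unit $z_r$ orthogonal to every $\bar r_i$, so that $z^\top\xi_t=-z_r^\top\varepsilon_t$. By (8) and the epoch rule, each completed epoch contributes at least a positive constant to $\sum\|\varepsilon_t\|^2$. Lemma 2(c) therefore gives $k_{T-1}+1\lesssim\ell^2$.

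Equations (12) and (13) did not use Condition 1. Substituting (7) into (13) gives
$$(e^{j\omega_1}I-A_m-B_m\Delta_*)\,\mathcal D_1x=B_m\mathcal D_1v+O(\sqrt L\,\ell).$$
The matrix on the left is fixed and invertible. Using (7) again, we get $\|\mathcal D_1(r-\varepsilon)\|\lesssim\|\mathcal D_1v\|+\sqrt L\,\ell$. Since $\bar r_1\ne0$, equation (12) and Cauchy–Schwarz yield
$$\frac{L_k}{k+1}\lesssim\ell^2+\sum_{t<T,\;k_t=k}\|v_t\|^2,$$
which also holds trivially when $L_k\le2$. Summing over the $O(\ell^2)$ epochs gives $T/\ell^2\lesssim\ell^4+\sum_{t<T}\|v_t\|^2$. The claim follows from (17), which holds on $\mathcal E$ without Condition 1. ∎
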